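\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title{Label-Free Moving Target Fencing for Second-Order Multi-Agent Systems:
A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Hu, Zhang and Shi that their label-free
controller makes second-order agents fence a moving target, avoid collisions
and match the target's velocity. The theorem is false as stated. For a harmonic
target, two or more agents and any admissible gains, the formation can rotate
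around the target forever. A short proof is given of what remains true. Under
the original conditions, with a repulsion whose potential diverges at the safe
distance, fencing and collision avoidance always hold, and velocity matching
holds in the constant-velocity case. The proof writes the closed loop as two
masses joined by a spring and a damper. For a harmonic target and the explicit
repulsion of the original paper, either the velocities match asymptotically or
the largest inter-agent relative speed eventually stays above an explicit
threshold. A standard observer-based controller is shown to attain all three
objectives.
\end{abstract}

\section{Introduction}

Cooperative fencing asks a multi-agent system (MAS) to bring a target into the
convex hull of its agents without collisions. In a label-free design no agent
is assigned a place. The formation results from attraction to the target and
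repulsion between neighbors, as in potential-based flocking \cite{olfati}.

Chen \cite{chen} gave such a design for a stationary target. Constant-velocity
targets were then treated for first-order agents in \cite{kou1} and for
second-order agents in \cite{kou2}. Hu, Zhang and Shi \cite{hzs} considered a
target obeying $\ddot x_d=s_1x_d$ with $s_1\le0$, and fed the repulsion into an
internal model of this equation. Their main result, \cite[Theorem~3.1]{hzs},
asserts fencing, velocity matching and collision avoidance. More general
targets have been treated with other controllers \cite{lcss,jssc}. We know of
no other proof of that theorem, and of no earlier correction.

Nevertheless, the theorem cannot be proved at its stated strength, because
velocity matching can fail when $s_1<0$. This paper therefore simplifies the
proof of the valid assertions and corrects the remaining one. Under the
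conditions of \cite{hzs}, including a divergence of the repulsive potential
that its proof uses, the contributions are as follows.

\begin{enumerate}
\item Give a short proof of fencing and collision avoidance for all $s_1\le0$,
and of the whole theorem for $s_1=0$ (Lemmas~\ref{lem:energy}
and~\ref{lem:fence}).
\item Exhibit initial states from which velocity matching fails, for every
$s_1<0$, every number $n\ge2$ of agents and all admissible gains
(Lemma~\ref{lem:rotate}).
\item For $s_1<0$ and the explicit repulsion of \cite{hzs}, give a necessary
and sufficient condition on a trajectory for velocity matching, and a
sufficient condition on its initial state (Lemma~\ref{lem:gap}).
\end{enumerate}

Technically, the simplification is a change of variables that turns the closed
loop into a damped mechanical system. Its energy is, up to a factor, the
Lyapunov function of \cite{hzs}, and the use of the invariance principle also
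comes from there. In the new variables, however, positivity is evident and the
derivative takes one line. Fencing follows from the same argument. The
output-regulation lemmas, the Sylvester equation, the Routh test, the
seven-parameter matrix search and the Schur complement analysis of \cite{hzs}
are no longer needed.

Section~2 states the problem and Section~3 contains the proofs. Section~4 gives
two examples, and Section~5 concludes. Throughout, $\|\cdot\|$ is the Euclidean
norm, and a symbol without its agent index is the stacked vector, e.g.,
$e=[e_1\T,\dots,e_n\T]\T$.

\section{Problem Formulation}

The agents $i\in\mathcal V=\{1,\dots,n\}$ and the target move in $\mathbb R^2$
according to
\begin{equation}\label{eq:plant}
\dot x_i=v_i,\quad \dot v_i=u_i,\qquad \dot x_d=v_d,\quad \dot v_d=s_1x_d,
\end{equation}
where $s_1=-\omega^2$ and $\omega\ge0$. Write $x_{i,k}=x_i-x_k$. Given a safe
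distance $r>0$ and a sensing range $R>r$, the neighbors of agent $i$ form the
set $\mathcal N_i=\{k\ne i:\|x_{i,k}\|\le R\}$.

\begin{definition}[Label-free rigid-formation fencing \cite{chen,hzs}]
\label{def:fence}
The objective consists of three claims:
\begin{itemize}
\item[1)] the distance from $x_d(t)$ to the convex hull of
$x_1(t),\dots,x_n(t)$ tends to $0$;
\item[2)] $v_i(t)-v_d(t)\to0$ for every $i\in\mathcal V$;
\item[3)] $\|x_{i,k}(t)\|>r$ for all $t\ge0$ and $i\ne k$.
\end{itemize}
\end{definition}

\noindent\textbf{Problem 1.} Achieve Claims 1)--3) with a controller, possibly
dynamic, that is the same for all agents and measures only $x_i$, $v_i$, $x_d$
and $x_k$, $k\in\mathcal N_i$.

\section{Main Results}

Let $e_i=x_i-x_d$ and
$\eta_i=\sum_{k\in\mathcal N_i}\alpha(\|x_{i,k}\|)\,x_{i,k}/\|x_{i,k}\|$.
The controller of \cite{hzs} is
\begin{equation}\label{eq:control}
\begin{aligned}
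u_i&=-k_1x_i-k_2v_i-k_3\epsilon_i-k_4\zeta_i+k_5\eta_i,\\
\dot\epsilon_i&=\zeta_i,\qquad \dot\zeta_i=s_1\epsilon_i+e_i-k_5\eta_i,
\end{aligned}
\end{equation}
with gains $k_1,\dots,k_5>0$. We always assume that
\begin{equation}\label{eq:alpha}
\alpha:(r,\infty)\to[0,\infty)\text{ is locally Lipschitz},\quad
\alpha=0\text{ on }[R,\infty),\quad \int_r^R\alpha(s)\,ds=\infty .
\end{equation}
The explicit choice in \cite{hzs} is
\begin{equation}\label{eq:explicit}
\alpha(s)=\frac1{s-r}-\frac1{R-r},\qquad r<s\le R.
\end{equation}

\begin{remark}
The sign and regularity in \eqref{eq:alpha} come from \cite[Remark~3.1]{hzs}.
At $r$, the displayed hypothesis of \cite{hzs} is only $\alpha(s)\to\infty$,
but its proof of collision avoidance uses the divergence of the integral.
Remark~\ref{rem:barrier} shows that this cannot be dropped.
\end{remark}

The property in question and the conditions of \cite{hzs} are the following.
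\begin{itemize}
\item[\bf P1:] Claims 1)--3) of Definition~\ref{def:fence} hold.
\item[\bf C1:] $\|x_{i,k}(0)\|>r$ for all $i\ne k$.
\item[\bf C2:] $k_2=k_4(k_1+s_1-1)/k_3$ and $k_1-k_3+s_1-1>0$.
\item[\bf C3:] Every agent knows $s_1$.
\end{itemize}
Theorem~3.1 of \cite{hzs} asserts that C1--C3 imply P1. It does not restrict
the initial velocities or internal states. Condition C3 serves only to make the
controller implementable.

The one preliminary we need is LaSalle's invariance principle.

\begin{lemma}[{\cite[Chapter~6]{teschl}}]\label{lem:lasalle}
Suppose that a solution of a locally Lipschitz autonomous system stays, in
forward time, in a compact subset of the open domain. Then it exists for all
$t\ge0$ and approaches its positive limit set $\Omega$, which is nonempty,
compact, connected and invariant. A continuous function that is nonincreasing
along the solution is constant on $\Omega$.
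\end{lemma}

The analysis has three steps: collision avoidance, fencing, and velocity
matching for $s_1<0$. Put $\mu=k_2/k_4$ and $c=\mu-1$, so that C2 reads
\begin{equation}\label{eq:gains}
k_1=1+\omega^2+\mu k_3,\qquad k_2=\mu k_4,\qquad c>0.
\end{equation}
On $\mathcal D=\{e:\|e_i-e_k\|>r\text{ for all }i\ne k\}$ define
\[
U(e)=\frac12\|e\|^2+k_5\sum_{i<k}\int_{\|e_i-e_k\|}^{\infty}\alpha(s)\,ds .
\]
By \eqref{eq:alpha}, the sublevel sets of $U$ are compact subsets of
$\mathcal D$. Since the repulsions cancel in pairs,
\begin{equation}\label{eq:grad}
\nabla_iU=e_i-k_5\eta_i,\qquad \sum_i\nabla_iU=\sum_ie_i .
\end{equation}

\begin{lemma}\label{lem:energy}
Under C1--C3, the solution of \eqref{eq:plant}, \eqref{eq:control} exists for
all $t\ge0$ and satisfies Claim~3).
\end{lemma}

\begin{proof}
The vector $w=(k_3x_d-k_4v_d)/(k_3^2+\omega^2k_4^2)$ satisfies
$k_3w+k_4\dot w=x_d$. Both $w$ and $x_d$ are annihilated by
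$d^2/dt^2+\omega^2$. Set
\[
p_i=e_i+\epsilon_i+\mu x_d+w,\qquad z_i=ce_i+p_i=\mu x_i+\epsilon_i+w .
\]
By \eqref{eq:control}, \eqref{eq:gains} and \eqref{eq:grad}, we have
$\ddot\epsilon_i+\omega^2\epsilon_i=\nabla_iU$ and
\[
\ddot e_i+\omega^2e_i
=-x_i+k_5\eta_i-k_3(z_i-w)-k_4(\dot z_i-\dot w)
=-\nabla_iU-k_3z_i-k_4\dot z_i .
\]
Hence the closed loop is equivalent to the autonomous system
\begin{equation}\label{eq:mech}
\begin{aligned}
\ddot e+\omega^2e+\nabla U(e)&=-k_3z-k_4\dot z,\\
\ddot p+\omega^2p&=-k_3z-k_4\dot z,
\end{aligned}
\qquad z=ce+p .
\end{equation}
It describes two masses coupled by a spring $k_3$ and a damper $k_4$ with
extension $z$. Its energy
\[
V=\frac c2\big(\|\dot e\|^2+\omega^2\|e\|^2\big)+cU(e)
+\frac12\big(\|\dot p\|^2+\omega^2\|p\|^2\big)+\frac{k_3}2\|z\|^2
\]
satisfies
\begin{equation}\label{eq:dV}
\dot V=-(c\dot e+\dot p)\T(k_3z+k_4\dot z)+k_3z\T\dot z=-k_4\|\dot z\|^2 .
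\end{equation}
Every term of $V$ is nonnegative, hence at most $V(0)$. Thus $e$ stays in a
compact subset of $\mathcal D$, and $\dot e$, $\dot p$, $z$ and $p=z-ce$ are
bounded. Lemma~\ref{lem:lasalle} applies, and Claim~3) holds.
\end{proof}

Let $\Omega$ be the positive limit set of this solution of \eqref{eq:mech}.

\begin{lemma}\label{lem:fence}
Under C1--C3, Claim~1) holds. If $s_1=0$ or $n=1$, so does Claim~2).
\end{lemma}

\begin{proof}
Consider a solution lying in $\Omega$. Along it $V$ is constant, so $z$ is
constant by \eqref{eq:dV}. Adding $c$ times the first equation of
\eqref{eq:mech} to the second gives $c\nabla U=-(\omega^2+\mu k_3)z$. With the
first equation, this yields
\begin{equation}\label{eq:limit}
\nabla U(e(t))\equiv g\ \text{(a constant)},\qquad
\ddot e+\omega^2e=-\theta g,\qquad
\theta=\frac{\omega^2+k_3}{\omega^2+\mu k_3}>0 .
\end{equation}
By \eqref{eq:grad}, $\sum_ie_i=\sum_ig_i$ is constant. Summing
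\eqref{eq:limit} over the agents therefore gives
$(\omega^2+\theta)\sum_ie_i=0$. So $\sum_ie_i$ vanishes on $\Omega$, and
$\frac1n\sum_ix_i(t)-x_d(t)\to0$ along the original solution. This proves
Claim~1).

If $n=1$, then $e\equiv0$ on $\Omega$. If $\omega=0$, then $e$ in
\eqref{eq:limit} is bounded and has constant acceleration, so it is constant.
In both cases $\dot e=0$ on $\Omega$, which gives Claim~2).
\end{proof}

This proves every assertion of \cite[Theorem~3.1]{hzs} except Claim~2) for
$s_1<0$ and $n\ge2$. That assertion is false.

\begin{lemma}\label{lem:rotate}
Let $s_1<0$ and $n\ge2$. For all gains satisfying C2 and every target
trajectory, there is an initial state satisfying C1 from which Claim~2) fails.
\end{lemma}

\begin{proof}
Since its sublevel sets are compact, $U$ has a minimizer $e^*\in\mathcal D$,
and $e^*\ne0$ because $n\ge2$. Let $e_i(t)$ be $e_i^*$ rotated about the origin
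through the angle $\omega t$. Then $\ddot e+\omega^2e=0$. As $U$ is rotation
invariant, each $e(t)$ is a minimizer, so $\nabla U(e(t))=0$. Thus $e$ and
$p=-ce$ solve \eqref{eq:mech} with $z=0$. Along this solution
$\sum_i\|v_i-v_d\|^2=\omega^2\|e^*\|^2$ is a positive constant.
\end{proof}

\begin{remark}
The error in \cite{hzs} is in Case~2 of the proof of its Lemma~3.6. There a
nonconstant periodic $e(t)$ is said to contradict the constancy of
$e_i-k_5\eta_i$. The solution above has both properties.
\end{remark}

For the repulsion \eqref{eq:explicit}, rotation is the only obstruction: if
Claim~2) fails, then in every limiting motion some two neighbors circle each
other at angular speed $\omega$. This gives the following criterion.

\begin{lemma}\label{lem:gap}
Assume C1--C3, $s_1<0$ and \eqref{eq:explicit}, and let
$M=\max_{i,k}\|v_i-v_k\|$. Then either Claim~2) holds or
$\liminf_{t\to\infty}M(t)>\omega r$. Claim~2) holds whenever
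\begin{equation}\label{eq:threshold}
V(0)\le\min V+\tfrac14c\mu\omega^2r^2,
\end{equation}
where the minimum is taken over all states with $e\in\mathcal D$.
\end{lemma}

\begin{proof}
Consider a solution in $\Omega$. By \eqref{eq:limit},
$e(t)=d+a\cos\omega t+b\sin\omega t$ with constant vectors $d,a,b$, and
$U(e)-g\T e$ is constant. Put $\ell_{ik}=\|e_i-e_k\|$, so that each
$\ell_{ik}^2$ is a real trigonometric polynomial.

We first show that a distance which is less than $R$ at some time is constant.
Suppose not. Each $\ell_{ik}^2-R^2$ vanishes identically or has isolated zeros.
So on some open time interval the set $E=\{(i,k):i<k,\ \ell_{ik}<R\}$ is fixed
and contains a pair with nonconstant distance. On this interval, integrating
\eqref{eq:explicit} turns the constancy of $U(e)-g\T e$ into
\begin{equation}\label{eq:pole}
\prod_{E}(\ell_{ik}-r)=\exp B,\qquad
B=\frac{\|e\|^2-2g\T e}{2k_5}+\sum_E\frac{\ell_{ik}}{R-r}+\text{const}.
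\end{equation}
A real trigonometric polynomial is a Laurent polynomial in
$\xi=\exp(\sqrt{-1}\,\omega t)$, with a pole at $\xi=\infty$ unless it is
constant. Continue \eqref{eq:pole} analytically to large $\xi$, avoiding $0$
and the finitely many zeros of the $\ell_{ik}^2$. Then each $\ell_{ik}$, and
hence $B$, is meromorphic in $\tau=\xi^{-1/2}$ near $\tau=0$. Each factor of
the product is a nonzero constant or has a pole at $\tau=0$, and at least one
has a pole. So the product has a pole. But $\exp B$ is holomorphic there if $B$
is, and has an essential singularity otherwise. This is a contradiction.

Consequently all weights $\beta_{ik}=k_5\alpha(\ell_{ik})/\ell_{ik}$ are
constant, and differentiating $\nabla U(e)=g$ gives
$\dot e_i=\sum_{k\ne i}\beta_{ik}(\dot e_i-\dot e_k)$. Unless
$\dot e\equiv0$, some pair with $\beta_{ik}>0$ therefore has a nonconstant
difference $e_i-e_k=d'+a'\cos\omega t+b'\sin\omega t$ of constant length.
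Comparing Fourier coefficients of the squared length gives
$\|a'\|=\|b'\|\ne0$, $a'\perp b'$ and $d'\perp a',b'$. In the plane this forces
$d'=0$, so $\|v_i-v_k\|=\omega\ell_{ik}>\omega r$ at all times.

Thus each point of $\Omega$ has either $\dot e=0$, and then $M=0$, or
$M>\omega r$. Since $\Omega$ is connected and compact, the alternative follows.
In the second case $\dot p=-c\dot e$ on $\Omega$, so the kinetic part of $V$
there is $\frac12c\mu\|\dot e\|^2\ge\frac14c\mu M^2>\frac14c\mu\omega^2r^2$.
The rest of $V$ is at least $\min V$. As $V$ is nonincreasing,
\eqref{eq:threshold} excludes this case.
\end{proof}

The corrected theorem can now be stated.

\begin{theorem}\label{thm:main}
Consider the MAS \eqref{eq:plant} with the controller \eqref{eq:control},
under \eqref{eq:alpha} and C1--C3.
\begin{itemize}
\item[(a)] Claims 1) and 3) always hold.
\item[(b)] P1 holds for every initial state satisfying C1 if and only if
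$s_1=0$ or $n=1$.
\item[(c)] If $s_1<0$ and $\alpha$ is given by \eqref{eq:explicit}, a solution
satisfies P1 if and only if
\[
\liminf_{t\to\infty}\,\max_{i,k}\|v_i(t)-v_k(t)\|\le r\sqrt{-s_1}.
\]
Condition \eqref{eq:threshold} on the initial state is sufficient for this.
\end{itemize}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:energy} and~\ref{lem:fence} give (a) and the sufficiency in
(b). Lemma~\ref{lem:rotate} gives the necessity. Part (c) follows from (a) and
Lemma~\ref{lem:gap}.
\end{proof}

\begin{remark}\label{rem:barrier}
If $\int_r^R\alpha(s)\,ds<\infty$, even Claim~3) can fail. Take $n=2$, with
$e_1=-e_2$ fixed at $t=0$ and $p(0)=\dot p(0)=0$, and launch the agents head-on
with $\|\dot e_i(0)\|=N$. The motion of $e$ stays symmetric and collinear, and
\eqref{eq:dV} gives $k_3z+k_4\dot z=O(N)$. While the agents approach each
other, $e$ travels a bounded distance and $U$ is bounded. The forces in the
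first equation of \eqref{eq:mech} then do only $O(N)$ work, against a kinetic
energy $N^2$. For large $N$ the distance therefore reaches $r$ in finite time.
\end{remark}

Problem~1 itself is solvable for all $s_1\le0$ if the controller is changed.
The design below combines the damped potential feedback of \cite{olfati} with a
reduced-order observer \cite{luenberger}. Estimator-based fencing appears in
\cite{lcss}, and we claim no novelty for this design.

\begin{proposition}\label{prop:observer}
Under \eqref{eq:alpha}, C1 and C3, for all $s_1\le0$, $n\ge1$ and $k_5>0$, the
controller
\[
u_i=s_1x_d-e_i+k_5\eta_i-(v_i-\hat v_i),\qquad
\hat v_i=\chi_i+x_d,\qquad \dot\chi_i=s_1x_d-\hat v_i
\]
achieves P1 from arbitrary $v_i(0)$ and $\chi_i(0)$.
\end{proposition}

\begin{proof}
With $\delta_i=\hat v_i-v_d$, the closed loop is
$\ddot e=-\nabla U-\dot e+\delta$, $\dot\delta=-\delta$. The function
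$W=U+\frac12\|\dot e\|^2+\frac12\|\delta\|^2$ has compact sublevel sets, and
$\dot W\le-\frac12\|\dot e\|^2-\frac12\|\delta\|^2$. This gives Claim~3). By
Lemma~\ref{lem:lasalle}, $\dot e=\delta=0$ on the limit set, which gives
Claim~2). By invariance $\nabla U=0$ there, so $\sum_ie_i=0$ by
\eqref{eq:grad}, which gives Claim~1).
\end{proof}

\section{Examples}

The first example can be checked by substitution, independently of the proofs
above.

\begin{example}
Take $n=2$, $s_1=-1$, $r=1$, $R=3$, the repulsion \eqref{eq:explicit}, and
$(k_1,\dots,k_5)=(4,2,1,1,2)$. Then C2 holds. For any target trajectory, let
\[
e_1=-e_2=[\cos t,\ \sin t]\T,\qquad x_i=x_d+e_i,\qquad
\epsilon_i=-2x_i-\tfrac12(x_d-v_d),
\]
so that $\zeta_i=-2v_i-\frac12(v_d+x_d)$. The agents are at distance $2$, so C1
holds, and $\alpha(2)=\frac12$ gives $k_5\eta_i=e_i$. Hence
\begin{align*}
u_i&=-4x_i-2v_i+(2x_i+2v_i+x_d)+e_i=-x_i=\dot v_i,\\
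\dot\zeta_i&=-\epsilon_i=s_1\epsilon_i+e_i-k_5\eta_i .
\end{align*}
This is a solution of \eqref{eq:plant}, \eqref{eq:control} with
$\|v_i(t)-v_d(t)\|=1$ for all $t$.
\end{example}

The second example shows that the original statement cannot be restored by
excluding a set of initial states of measure zero.

\begin{example}
Take $n=2$ and \eqref{eq:explicit}. Fix $k_3,k_4,k_5>0$ and $\mu>1$, and define
$k_1,k_2$ by \eqref{eq:gains}. We show that, for every sufficiently small
$\omega>0$, Claim~2) fails on a nonempty open set of initial states.

The half-differences $(e_1-e_2)/2$ and $(p_1-p_2)/2$, now written
$e,p\in\mathbb R^2$, obey \eqref{eq:mech} with the gradient
$e-k_5\alpha(2\|e\|)e/\|e\|$. Their energy $V$ obeys \eqref{eq:dV}. The
gradient vanishes on a circle $\|e\|=\rho$ with $r<2\rho<R$. Its Jacobian there
has radial eigenvalue $\kappa=1-2k_5\alpha'(2\rho)>0$ and tangential eigenvalue
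$0$. Factoring out rotations leaves a seven-dimensional system, smooth near
$\|e\|=\rho$. The rotating solution becomes an equilibrium $X_\omega$ that
depends continuously on $\omega\ge0$.

At $\omega=0$ the radial linearization has characteristic polynomial
\[
\lambda^4+\mu k_4\lambda^3+(\mu k_3+\kappa)\lambda^2
+\kappa k_4\lambda+\kappa k_3 .
\]
It is Hurwitz, since its coefficients and its third Hurwitz determinant
$c\kappa^2k_4^2$ are positive. The tangential polynomial is
$\lambda^2(\lambda^2+\mu k_4\lambda+\mu k_3)$, and the quotient removes one
zero root. So for small $\omega>0$ the Jacobian $A$ at $X_\omega$ has six
eigenvalues with negative real part. At $X_\omega$ we have $dV\ne0$ because
$\dot e\ne0$, and $dV\,A=0$ because $\dot V$ vanishes to second order. The
seventh eigenvalue is thus a simple zero with left eigenvector $dV$. Hence
$h=V-V(X_\omega)$ is a coordinate on the one-dimensional center manifold, where
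the flow is $\dot h=\phi(h)$ with $\phi\le0$ and $\phi(0)=0$.

By the reduction principle \cite[Section~5.1]{kuznetsov}, a smooth flow near an
equilibrium without unstable eigenvalues is topologically equivalent to the
product of its center-manifold flow and $\dot y=-y$. In this product, all
states with $h>0$ and $(h,y)$ small stay near the equilibrium forever. They
correspond to an open set of initial states of the MAS for which
$\|v_1-v_2\|$ stays close to $2\omega\rho>0$.
\end{example}

\section{Conclusion}

Under C1--C3 and \eqref{eq:alpha}, the fencing controller of \cite{hzs} yields
a damped mechanical system. One energy identity gives fencing and collision
avoidance, and also velocity matching when $s_1=0$. When $s_1<0$ and $n\ge2$,
the damper does not act on a formation rotating at the frequency of the
internal model, and velocity matching can fail. An observer-based controller
avoids this defect. We have not determined whether a prescribed initialization
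of the internal model, such as $\epsilon_i(0)=\zeta_i(0)=0$, would avoid it as
well.

\end{document}
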